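# Directional replicability: Stouffer's method and a square-root threshold for omitting the factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** To claim that at least $r\ge2$ of $n$ independent studies have effects of a common but unspecified sign, one usually doubles the smaller of two one-sided combined $p$-values. For normal estimators with known variance, Djordjilović, Sofer and Dreyfuss showed that Bonferroni's combination needs no doubling when $r>(n+1)/2$. In the same model, we prove that at any level $\alpha\le0.1$, Stouffer's combination needs no correction if and only if $n<2r(r-1)$. Thus $r$ need only be about $\sqrt{n/2}$. We also prove a matching lower bound. If $n\ge 2r(r-1)$, a correction is needed at every level for every exact, symmetric and monotone combination test that rejects whenever the sum of the $z$-scores is large enough. The last condition holds for the methods of Fisher and Simes, and whenever the acceptance region is convex. In the convex case, the uncorrected size is at least $2\alpha-\alpha^2-o(1)$ when $r=o(\sqrt{n/\log n})$.

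**Keywords.** Directional replicability; Least favourable configuration; Majorization; Partial conjunction; Stouffer's method.

## 1. Introduction

A finding is more convincing when several studies support it and agree on its direction. Partial conjunction tests turn this requirement into a formal statement; see Bogomolov and Heller (2023) for a review.

Let $T_i\sim N(\theta_i,1)$, $i=1,\dots,n$, be independent estimators of the effects in $n$ studies. Write $n^+$ and $n^-$ for the numbers of positive and negative components of $\theta$. For $2\le r\le n$, the directional replicability null hypothesis is
$$H_{r/n}:\ n^+<r\ \text{ and }\ n^-<r,$$
and $\Theta_0$ is the set of $\theta$ for which it holds. Throughout,
$$k=r-1,\qquad m=n-r+1 .$$
We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and define $z$ by $\bar\Phi(z)=\alpha$.

Benjamini and Heller (2008) test the one-sided hypothesis $n^+<r$ by discarding the $k$ most significant studies and applying a combination test to the other $m$. We describe combination tests on the scale of $z$-scores.

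**Definition 1.** An *exact combination test* of level $\alpha$ is a Borel set $R\subset\mathbb R^m$ that is invariant under permutations of the coordinates, is increasing in each coordinate, and has standard normal probability $\alpha$.

Let $A^+$ be the event that the vector of the $m$ smallest components of $T$ lies in $R$, and let $A^-$ be the same event for $-T$. The *uncorrected test* rejects $H_{r/n}$ on $A^+\cup A^-$. Its size is the supremum over $\Theta_0$ of
$$c(\theta)=pr_\theta(A^+\cup A^-).$$
This size is at most $2\alpha$, which is why the smaller one-sided $p$-value is customarily doubled (Owen, 2009).

No correction is needed when $r=n$ (Sasabuchi, 1980; Berger, 1989). Djordjilović et al. (2025), the work closest to ours, extended this to $r>(n+1)/2$ for the Bonferroni and Šidák methods, and asked about other combining functions. With Bonferroni's method, $r$ has to grow linearly in $n$: the error probability in their counterexample exceeds $\alpha$, for small $\alpha$, whenever $r<n/3+1$. We ask how small $r$ can be if the combining function may be chosen. The answer is governed by the method of Stouffer et al. (1949).

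**Definition 2.** Let $L(x)$ be the sum of the $m$ smallest components of $x\in\mathbb R^n$. The Stouffer partial conjunction $p$-values are $p^\pm_{r/n}=\bar\Phi\{L(\pm T)/\sqrt m\}$. They correspond to $R=\{x:\sum_j x_j\ge z\sqrt m\}$.

Section 2 shows that the uncorrected Stouffer test is valid at levels $\alpha\le0.1$ when $n<2r(r-1)$. Section 3 shows that this range cannot be enlarged by any exact combination test whose rejection region contains a half-space $\{\sum_jx_j>C\}$.

Both proofs use the configurations
$$\theta^s=(\underbrace{s,\dots,s}_{k},\underbrace{0,\dots,0}_{m})\in\Theta_0,\qquad s\in\mathbb R .$$
Under $\theta^s$ we write $T=(\xi_1+s,\dots,\xi_k+s,Z_1,\dots,Z_m)$, where all $\xi_i$ and $Z_j$ are independent standard normal variables. We put $W_j=Z_j-\bar Z$, so that $\xi$, $W$ and the mean $\bar Z$ are independent. Two variances will compete:
$$\tau^2=\operatorname{var}(W_j-\xi_i)=2-\frac1m,\qquad \sigma^2=\operatorname{var}\Big\{\sum_i\xi_i+(m-k)\bar Z\Big\}=m-\frac{k(m-k)}m .$$
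They satisfy $m(k^2\tau^2-\sigma^2)=m(2k^2+k-m)-2k^2$. This is negative if $m\ge2k^2+k$, and is at least $k-1\ge0$ if $1\le m\le 2k^2+k-1$. Hence
$$\sigma\le k\tau\iff m\le2k^2+k-1\iff n<2r(r-1).\tag{1}$$

## 2. Directional replicability when $n<2r(r-1)$

**Theorem 1.** *Let $n<2r(r-1)$ and $0<\alpha\le0.1$, and let $p^\pm_{r/n}$ be the Stouffer $p$-values. Then*
$$\sup_{\theta\in\Theta_0}pr_\theta\big(\min\{p^+_{r/n},p^-_{r/n}\}\le\alpha\big)=\alpha .$$

*Proof.* Steps 1–5 use only $\alpha\le1/2$, that is, $z\ge0$. Since $\bar\Phi$ is log-concave, $\lambda=\phi(z)/\bar\Phi(z)$ increases with $z$, and for $y\ge0$
$$\bar\Phi(z+y)/\bar\Phi(z)\ \text{ is nonincreasing in } z \text{ and is at most } e^{-\lambda y}.\tag{2}$$

*Step 1: reduction to one parameter.* Put $g(s)=pr_{\theta^s}(A^+)$. We claim that, for all $n$ and $r$,
$$\sup_{\theta\in\Theta_0}c(\theta)=\sup_{s\ge0}\{g(s)+g(-s)\}.\tag{3}$$
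Almost surely $L(T)+L(-T)<0$, so $A^+\cap A^-$ is a null event. Thus $c(\theta)=G(\theta)+G(-\theta)$, where $G(\theta)=pr_\theta(A^+)$. As $L(x)=\min_{|S|=m}\sum_{i\in S}x_i$, the set $\{L\ge z\sqrt m\}$ is convex and permutation invariant. Therefore $G$ is permutation invariant and log-concave (Prékopa, 1973).

We now use a standard majorization argument (Marshall and Olkin, 1974). Let $\theta\in\Theta_0$. Changing its sign if necessary, write $\sum_i\theta_i=ks$ with $s\ge0$. The $m$ smallest components of $\theta$ are nonpositive, so for $j\ge k$ the $j$ largest sum to at least $ks$. It follows that for $j\le k$ the $j$ largest sum to at least $js$. Hence $\theta$ majorizes $\theta^s$, and $\theta^s$ is a convex combination of permutations of $\theta$. This gives $G(\theta)\le g(s)$ and $G(-\theta)\le g(-s)$, which proves (3).

Since $g(s)\to\alpha$ as $s\to\infty$, it remains to prove
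$$g(s)+g(-s)\le\alpha\qquad(s\ge0).\tag{4}$$

*Step 2: boundary cases.* Suppose $k\ge m$. The event $A^+$ requires both $\sum_jZ_j$ and $\sum_{i\le m}(\xi_i+s)$ to be at least $z\sqrt m$. So $g(s)\le\alpha\bar\Phi(z-s\sqrt m)$ for all real $s$, and (4) follows.

Suppose $k=1$ and $m=2$. Put $u=\bar Z-z/\sqrt2$ and $v=|Z_1-Z_2|/2$. Then
$$A^+=\{u\ge0,\ z/\sqrt2+v-u-\xi_1\le s\}.$$
By (2), the law of $u$ given $u\ge0$ is stochastically no larger than that of $v$. Hence $g(s)\le\alpha\,pr(v-v'-\xi_1\le s)$, where $v'$ is an independent copy of $v$. The variable $v-v'-\xi_1$ is continuous and symmetric, so (4) holds.

This leaves $m\ge3$. For fixed $m$, adding a study can only decrease $L$, so $g(s)$ is nonincreasing in $k$ for every real $s$. We may therefore take $k$ to be the least integer satisfying (1). Then
$$k=2,\ \ 3\le m\le9,\qquad\text{or}\qquad k\ge3,\ \ (k-1)(2k-1)\le m\le2k^2+k-1.\tag{5}$$
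In particular $k<m\le9k^2/4$. Fix $s\ge0$ and put $x=s/\tau$.

*Step 3: the level left unused by $A^+$.* Work under $\theta^s$. For $J\subset\{1,\dots,k\}$, replace $Z_i$ by $\xi_i+s$ for each $i\in J$ in the sum $\sum_j Z_j$. The result is a sum of $m$ components of $T$, so on $A^+$
$$(m-|J|)\bar Z\ge z\sqrt m+\sum_{i\in J}(W_i-\xi_i-s).$$
Take $J=\emptyset$, which gives $\sqrt m\bar Z\ge z\ge0$, and then $J=\{i:W_i-\xi_i>s\}$. Whether or not the latter set is empty, we obtain
$$\sqrt m\,\bar Z\ge z+\frac{\sqrt m}{m-1}\sum_{i=1}^k(W_i-\xi_i-s)_+ .$$
Condition on $(W,\xi)$ and use the convexity of $\bar\Phi$ on $[0,\infty)$ to average over $i$. With $\eta$ standard normal, this yields
$$g(s)\le E\,\bar\Phi\{z+a(\eta-x)_+\},\qquad a=\frac{k\sqrt{2m-1}}{m-1}\ge k\sqrt{\frac2m}\ge\frac{2\sqrt2}3 .$$
By (2),
$$\alpha-g(s)\ge\alpha\int_0^\infty\phi(x+t)\,(1-e^{-\lambda at})\,dt.\tag{6}$$

*Step 4: the level spent in the opposite direction.* Let $D\ge0$ be the sum of the $k$ largest $W_j$, and put $U=(z\sqrt m+D)/\sigma$. Since $\sigma^2\le m$, we have $U\ge z$. Under $\theta^{-s}$, discarding the $k$ largest $Z_j$ shows that
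$$L(T)\le\sum_i\xi_i+(m-k)\bar Z-ks-D .$$
Thus $g(-s)\le E\bar\Phi(ks/\sigma+U)$. By (1), $ks/\sigma\ge x$. With $F$ the distribution function of $U$, we get
$$g(-s)\le E\,\bar\Phi(x+U)=\int_0^\infty\phi(x+t)F(t)\,dt.\tag{7}$$

*Step 5: it suffices to compare the bounds at $s=0$.* The function
$$\psi(t)=\alpha\{1-e^{-\lambda a\min(t,z)}\}-F(t)$$
is nonnegative on $[0,z)$, nonincreasing on $[z,\infty)$, and eventually negative. So there is a $t_0$ with $\psi\ge0$ to its left and $\psi\le0$ to its right. Since $\phi(x+t)=\phi(t)e^{-xt-x^2/2}$, the usual sign-change argument (Karlin, 1968) gives
$$\alpha-g(s)-g(-s)\ge\int_0^\infty\phi(x+t)\psi(t)\,dt\ge e^{-xt_0-x^2/2}\int_0^\infty\phi(t)\psi(t)\,dt.\tag{8}$$

As a function of $Z$, the variable $D$ is a maximum of linear forms, each of squared norm $k(m-k)/m=m-\sigma^2$. Hence $U$ is nonnegative and Lipschitz with constant $(m/\sigma^2-1)^{1/2}$. Proposition 1 in the Supplementary material gives
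$$\int_0^\infty\phi(t)F(t)\,dt=E\bar\Phi(U)\le\bar\Phi(z+\mu),\qquad \mu=E(D)/\sqrt m .$$
Therefore (4) follows from the single inequality
$$\frac{\bar\Phi(z+\mu)}{\bar\Phi(z)}\le\int_0^\infty\phi(t)\{1-e^{-\lambda a\min(t,z)}\}\,dt.\tag{9}$$

*Step 6: verification of (9).* Let $e_\ell$ be the expected maximum of $\ell$ independent standard normal variables, so that $e_2>0.564$, $e_3>0.846$ and $e_4>1.029$. Taking the maximum in each of $k$ disjoint groups of sizes $\ell_1,\dots,\ell_k$ shows that $E(D)\ge\sum_i e_{\ell_i}$. By (5), $k=2$ if $m\le5$, and $m\ge3k$ otherwise. The cases are as follows.

- If $m=3$, then $D=-\min_jW_j$ and $\mu=e_3/\sqrt3>0.48$.
- If $m=4$, then $\mu\ge e_2>0.56$.
- If $m=5$, then $\mu\ge(e_2+e_3)/\sqrt5>0.63$.
- If $3k\le m<4k$, then $\mu\ge ke_3/\sqrt{4k-1}\ge2e_3/\sqrt7>0.63$.
- If $m\ge4k$, then $\mu\ge ke_4/\sqrt m\ge2e_4/3>0.63$.

The left side of (9) is nonincreasing in $z$ and the right side is nondecreasing. So we need only check $\alpha=0.1$, where $z=1.2815\ldots$ and $\lambda=1.7549\ldots$. For any $0<\nu\le\lambda a$, the right side is at least
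$$B(\nu)=\tfrac12-e^{\nu^2/2}\bar\Phi(\nu)-0.1\,e^{-\nu z}.$$
Normal tables give the following values.

| $m$ | $a$ at least | $\nu$ | $\mu$ at least | left side of (9) at most | $B(\nu)$ at least |
|---|---|---|---|---|---|
| $3$ | $\sqrt5$ | $3.9$ | $0.48$ | $0.393$ | $0.402$ |
| $4$ | $2\sqrt7/3$ | $3$ | $0.56$ | $0.329$ | $0.376$ |
| $\ge5$ | $2\sqrt2/3$ | $1.65$ | $0.63$ | $0.281$ | $0.294$ |

Thus (9) holds in every case. ∎

**Remark 1.** A $p$-value that is valid at all levels is obtained by reporting $\min\{p^+_{r/n},p^-_{r/n}\}$ when it is at most $0.1$, and doubling it otherwise. For all sufficiently large $n$, Theorem 1 holds for every $\alpha\le1/2$; see Proposition 2 in the Supplementary material.

## 3. Directional replicability when $n\ge2r(r-1)$

The lower bound applies to exact combination tests that reject once the pooled evidence is strong enough:
$$R\supset\Big\{x:\sum_jx_j>C\Big\}\quad\text{for some finite }C.\tag{10}$$
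Stouffer's method satisfies (10). So do the methods of Fisher, Simes and Šidák, because for them one sufficiently large coordinate forces rejection.

Condition (10) also holds whenever the acceptance region $R^c$ is convex. Indeed, averaging over permutations shows that $x\in R^c$ implies $(\bar x,\dots,\bar x)\in R^c$, and this bounds $\bar x$ from above. In the normal model, convexity of the acceptance region, up to a null set, is necessary for a combination test to be admissible (Birnbaum, 1954; Marden, 1985).

**Theorem 2.** *Let $n\ge2r(r-1)$ and $0<\alpha<1$. For every exact combination test of level $\alpha$ satisfying (10), $c(\theta^s)>\alpha$ for all sufficiently large $s$.*

*Proof.* Here $m>k$, and $k/\sigma<1/\tau$ by (1). We work under $\theta^s$ and compare $\alpha-pr(A^+)$ with $pr(A^-\setminus A^+)$.

Since $R$ is symmetric and increasing, $A^+\subset\{Z\in R\}$, and the latter event has probability $\alpha$. Suppose that $Z\in R$ but $A^+$ fails. Then
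$$d=\max_jZ_j-\min_i(\xi_i+s)>0,$$
and $L(T)\le C$ by (10). The $m$ smallest components of $T$ are obtained from $Z$ by at most $k$ exchanges, each lowering the sum by at most $d$. Hence $m\bar Z\le C+kd\le C+md$. This says that $\max_{i,j}(W_j-\xi_i)\ge s-C/m$. A union bound gives
$$\alpha-pr(A^+)\le km\,\bar\Phi\Big(\frac{s-C/m}{\tau}\Big)\le\exp\Big\{-\frac{s^2}{2\tau^2}+O(s)\Big\}.\tag{11}$$

Next, let $y\in\mathbb R^n$ have its first $k$ components equal to $(m-k)^2/(m\sigma^2)$ and the others equal to $-k(m-k)/(m\sigma^2)$. Its $m$ largest components sum to zero. Moreover,
$$\theta^1-y=\frac{k}{\sigma^2}\Big(1,\dots,1,\,1-\frac km,\dots,1-\frac km\Big)$$
has Euclidean norm $k/\sigma$.

Put $\Lambda=2+|C|/m$, and let $Q_s$ be the event that $|T_i-sy_i+\Lambda|\le1$ for all $i$. On $Q_s$ we have $L(-T)\ge m(\Lambda-1)>C$, so $A^-$ occurs. Fix a point $x^0\notin R$. For large $s$, the event $Q_s$ forces $Z\le x^0$ coordinatewise, so $Z\notin R$ and $A^+$ fails. Finally, $Q_s$ is a cube of fixed volume whose centre is at distance $ks/\sigma+O(1)$ from $\theta^s$. Therefore
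$$pr(A^-\setminus A^+)\ge pr(Q_s)\ge\exp\Big\{-\frac{k^2s^2}{2\sigma^2}-O(s)\Big\}.\tag{12}$$
Since $k/\sigma<1/\tau$, the bound (12) exceeds (11) for large $s$. ∎

**Remark 2.** For the methods of Fisher, Simes and Šidák, a correction is needed as soon as $r\le(n+1)/2$, that is, $k<m$. In that case the $m$ smallest components of $-T$ include some $-Z_j$. So for large fixed $t$, the event $\{\max_jZ_j\le-t\}$ lies in $A^-\setminus A^+$. Its probability is positive and free of $s$, while $pr_{\theta^s}(A^+)\to\alpha$.

**Remark 3.** Condition (10) cannot simply be deleted. Take $R=\{\min_jx_j\ge t\}$ with $t\ge0$, which has level $\alpha=\bar\Phi(t)^m\le2^{-m}$. Step 1 applies to this test and $g(s)=\alpha\bar\Phi(t-s)^k$, so (4) holds for every $r\ge2$.

The excess in Theorem 2 may be very small. The next result identifies the scale of $r$ at which it becomes substantial. Part (i) extends the bound $2\alpha-\alpha^2$ that Owen (2009) obtained by association in the case $r=1$.

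**Theorem 3.** *Fix $0<\alpha<1/2$, and let $n\to\infty$ with $r\sqrt{(\log n)/n}\to b$.*

*(i) If $b=0$, then for any sequence of exact combination tests of level $\alpha$ with convex acceptance regions, the size of the uncorrected test is at least $2\alpha-\alpha^2-o(1)$.*

*(ii) If $0<b<\infty$, the size of the uncorrected Stouffer test tends to $\alpha+\bar\Phi(z+2b)$.*

*Proof.* (i) Put $s=4\sqrt{\log n}$. Let $\theta\in\Theta_0$ have $k$ components equal to $s$, $k$ equal to $-s$, and the rest zero. This is a finite version of the discordant configuration of Djordjilović et al. (2025). With probability tending to one, all $|T_i-\theta_i|<s/2$, and then the $k$ positive effects give the $k$ largest estimates. By the symmetry of $R$,
$$pr_\theta(A^+)\ge pr(Z-s1_J\in R)-o(1),$$
where $1_J$ is the indicator vector of a uniformly random $k$-subset $J$ of $\{1,\dots,m\}$, independent of $Z$.

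Put $\rho=(sk/\sqrt m)^{1/2}$, which tends to zero, and $\epsilon=\rho/\sqrt m$. Suppose $x-\epsilon\mathbf 1\in R$. By convexity there is an $\omega\ne0$ with $\omega^\top y\le\omega^\top(x-\epsilon\mathbf 1)$ for all $y\in R^c$. Since $R^c$ is a nonempty decreasing set, $\omega\ge0$, and we may take $\sum_j\omega_j=1$. Then $x-s1_J\in R$ unless $s\sum_{j\in J}\omega_j\ge\epsilon$. By Markov's inequality, this exception has probability at most $sk/(m\epsilon)=\rho$.

The total variation distance between $Z$ and $Z-\epsilon\mathbf 1$ is at most $\epsilon\sqrt m=\rho$. Hence
$$pr(Z-s1_J\in R)\ge(1-\rho)\,pr(Z-\epsilon\mathbf 1\in R)\ge(1-\rho)(\alpha-\rho).$$
Since $-\theta$ is a permutation of $\theta$, we have $pr_\theta(A^-)=pr_\theta(A^+)\ge\alpha-o(1)$. The event $A^+$ is increasing and $A^-$ is decreasing in the independent variables $T_i$, so they are nonpositively correlated (Esary et al., 1967). Thus $c(\theta)\ge1-(1-\alpha)^2-o(1)$.

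(ii) Let $Z_{[1]}\ge Z_{[2]}\ge\cdots$ and $\xi_{(1)}\le\xi_{(2)}\le\cdots$ be the ordered values. Under $\theta^s$,
$$L(T)=\sum_jZ_j-\sum_{i=1}^k(Z_{[i]}-\xi_{(i)}-s)_+ .$$
Put $u=\sqrt{\log n}$, so that $ku/\sqrt m\to b$ and $k=n^{1/2+o(1)}$. Fix $0<\epsilon<1$. The number of $Z_j$ above $(1-\epsilon)u$ is binomial with mean $n^{1-(1-\epsilon)^2/2+o(1)}$, which is of larger order than $k$. Also
$$E\sum_j\{Z_j-(1+\epsilon)u\}_+\le n^{1-(1+\epsilon)^2/2}=o(k).$$
As $\epsilon$ is arbitrary, $\sum_{i\le k}|Z_{[i]}-u|=o_p(ku)$. Together with $\sum_i|\xi_i|=O_p(k)$, this gives, for each real $t$,
$$g(tu)\to\bar\Phi\{z+b(1-t)_+\}.$$
The left side is nondecreasing in $t$ with values in $[0,\alpha]$, and the limit runs continuously from $0$ to $\alpha$. So the convergence is uniform in $t$. By (3), the size tends to
$$\sup_{t\ge0}\big[\bar\Phi\{z+b(1-t)_+\}+\bar\Phi\{z+b(1+t)\}\big].$$
The bracket increases on $[0,1]$ and decreases afterwards. Its value at $t=1$ is $\alpha+\bar\Phi(z+2b)$. ∎

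## 4. Choosing $r$ from the data

Djordjilović et al. (2025) obtain a lower confidence bound for $\max\{n^+,n^-\}$ by testing the hypotheses $H_{r/n}$ in sequence, starting at $r=\lceil(n+2)/2\rceil$. With Stouffer's method and $\alpha\le0.1$, the sequence can start at
$$r_0=\big\lfloor(3+\sqrt{2n+1})/2\big\rfloor,$$
the least $r$ with $n<2r(r-1)$.

| $n$ | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| $\lceil(n+2)/2\rceil$ | 6 | 11 | 26 | 51 | 501 |
| $r_0$ | 3 | 4 | 6 | 8 | 23 |

Apply the uncorrected test for $r=r_0,r_0+1,\dots,n$, stopping at the first non-rejection. Let $l$ be the last rejected index, or zero if there is none. If $l>\max\{n^+,n^-\}$, then the first true hypothesis in the sequence has been rejected. By Theorem 1, this has probability at most $\alpha$.

## 5. Discussion

For $\alpha\le0.1$, Theorems 1 and 2 determine the pairs $(n,r)$ for which some exact combination test satisfying (10) needs no correction. They are the pairs with $n<2r(r-1)$, and Stouffer's method works for all of them. The threshold is free of $\alpha$ because it comes from comparing the two Gaussian exponents in (11) and (12). For levels in $(0.1,1/2]$, we have proved sufficiency for all but finitely many pairs $(n,r)$, and the remaining pairs are open.

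In the setting of Theorem 1, with $r$ fixed in advance, the direction may also be reported. If both one-sided hypotheses are true, Theorem 1 bounds the probability of a false claim. If only one is true, only its own level $\alpha$ test can err. When $n\ge2r(r-1)$, formula (3) reduces the exact calibration of the Stouffer test to a maximization over one variable.

These results concern size and do not rank the methods by power. One very negative estimate prevents Stouffer's method from claiming positive replicability. This protects it from the mechanism in Remark 2, but costs power when strong effects of both signs are present. In that situation the simultaneous bounds on $n^+$ and $n^-$ of Heller and Solari (2024) may be more suitable. Our proofs rely on normality and independence, and we do not know the corresponding threshold for $t$ statistics.

## Appendix A. Supplementary material

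The first proposition adapts the martingale proof of Gaussian concentration (Cirel'son et al., 1976).

**Proposition 1.** *If $Z$ is a standard normal vector and $f\ge0$ is $\kappa$-Lipschitz, then*
$$E\,\bar\Phi\{f(Z)\}\le\bar\Phi\big\{Ef(Z)/\sqrt{1+\kappa^2}\big\}.$$

*Proof.* Let $(X_t)$ be a standard Brownian motion of the same dimension as $Z$, and put $M_t=E\{f(X_1)\mid X_t\}$ for $0\le t\le1$. This is a continuous nonnegative martingale. Gaussian smoothing does not increase the Lipschitz constant, so $d\langle M\rangle_t\le\kappa^2dt$.

The function $h(t,y)=\bar\Phi[y/\{1+\kappa^2(1-t)\}^{1/2}]$ satisfies $h_t=-\kappa^2h_{yy}/2$, and $h_{yy}\ge0$ for $y\ge0$. By Itô's formula, $h(t,M_t)$ is a bounded supermartingale. Hence $Eh(1,M_1)\le h(0,M_0)$, which is the claim. ∎

**Proposition 2.** *There is an absolute constant $n_0$ such that the conclusion of Theorem 1 holds for all $0<\alpha\le1/2$ whenever $n_0\le n<2r(r-1)$.*

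*Proof.* Step 2 covers $k\ge m$, so assume $m>n/2$. It suffices to prove (4) for all large $m$, with $k$ as in (5). Then $k\sim\sqrt{m/2}$ and $k/\sigma\ge1/\tau>2^{-1/2}$. Let $H$ be the distribution function of $\delta=D/\sigma$, which does not depend on $\alpha$. We first show that
$$\epsilon_m=\sup_{t>0}H(t)/t\to0 .$$

The grouping bound of Step 6 gives $E\delta\ge2^{-1/2}e_{\lfloor m/k\rfloor}\to\infty$. Also $\delta$ is 1-Lipschitz in $Z$, because $\sigma^2\ge3m/4$, so its variance is at most one by the Gaussian Poincaré inequality. Hence $H(M)\to0$ for each fixed $M$.

For small $t$, note that $D\ge\sum_j\omega_jW_j$ for any weights $\omega_j\in[0,1]$ summing to $k$. Split the $Z_j$ into $q=\lfloor m/2\rfloor$ pairs. Give weight $2k/m\le1$ to the larger member of each pair, and weight $k/m$ to the unpaired variable if there is one. Since $\sum_jW_j=0$,
$$\delta\ge\frac k{\sigma m}\sum_{i=1}^q|Z_{2i-1}-Z_{2i}|\ge\frac1m\sum_{i=1}^q|\eta_i|,$$
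where the $\eta_i=(Z_{2i-1}-Z_{2i})/\sqrt2$ are independent standard normal variables. The density of $|\eta_i|$ is below one, so $H(t)\le(mt)^q/q!\le(9t)^q$. Considering separately $t\le1/18$, $1/18<t\le M$ and $t>M$, we find
$$\epsilon_m\le\max\{9\cdot2^{1-q},\ 18H(M),\ 1/M\}.$$
Letting $m\to\infty$ and then $M\to\infty$ proves that $\epsilon_m\to0$.

Now $U\ge z+\delta$, so (7) and (2) give
$$g(-s)\le2\alpha\,E\bar\Phi(x+\delta)\le2\alpha\epsilon_m\int_0^\infty t\,\phi(x+t)\,dt .$$
For $z\ge0$ we have $\lambda a\ge\sqrt{2/\pi}\cdot2\sqrt2/3>1/2$. Combining this with (6),
$$\alpha-g(s)-g(-s)\ge\alpha\int_0^\infty\phi(x+t)\,(1-e^{-t/2}-2\epsilon_mt)\,dt .$$
The function in parentheses is concave and vanishes at zero. For large $m$, it changes sign once, from positive to negative, and its integral against $\phi$ is positive. The argument in (8) then shows that the right side is nonnegative for every $x\ge0$. ∎
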